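\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mV}{\mathcal{V}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Time-Uniform Error Bounds for the Langevinized Ensemble Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

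\begin{abstract}
The Langevinized ensemble Kalman filter (EnKF) of Zhang, Song and Liang was introduced with a long-run Wasserstein error bound of $O(1/N)$, for $N$ observations per stage, strongly log-concave filtering distributions and a bounded state propagator. We show that under the same assumptions the error is $O(1/(mN^2))$ for ensemble size $m$, plus a term that decays polynomially in the number of iterations per stage. We also remove most of the assumptions. For a bounded propagator, the algorithm converges uniformly in time at an explicit rate, without log-concavity and with any number of observations per stage. For an unbounded Lipschitz propagator and informative observations, the leading error is $O(\sqrt p/(mN^2))$ in dimension $p$, with a dimension-free constant. Both results cover data generated by the model over an infinite horizon. Two examples show that the leading terms are sharp when the last iterate of each chain is passed to the next stage.
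\end{abstract}

\section{Introduction}

Many large data sets now arrive as streams, and a Bayesian analysis of them must be updated for as long as the stream lasts. The available algorithms include particle filters \citep{PittS1999,DelMoral2004}, sequential MCMC \citep{Berzuini1997,Finke2020}, ensemble Kalman and transport filters \citep{Evensen1994,Jorgensen2026}, and score-based Langevin filters \citep{Ding2024}. The ensemble Kalman filter (EnKF) is cheap in high dimension, but for nonlinear systems its large-ensemble limit is not the filtering distribution \citep{Law2016}. \citet{ZSL2021} proposed the Langevinized EnKF as a remedy. It turns the forecast and analysis steps into a preconditioned Langevin move that reads only one mini-batch of data.

In this paper, we study that algorithm for the dynamic system
\begin{equation}\label{model}
\begin{split}
x_t&=g(x_{t-1})+u_t,\quad u_t\sim N(0,U_t),\\
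y_t&=H_tx_t+\eta_t,\quad \eta_t\sim N(0,\Gamma_t),
\end{split}
\end{equation}
for $t=1,2,\ldots$, with $x_t\in\mR^p$ and $y_t\in\mR^{N_t}$. We call $g$ the state propagator, write $f(y_t|x_t)$ for the likelihood, and write $\pi_t=\pi(x_t|y_{1:t})$ for the filtering distribution. The law, given the data, of a particle at the end of stage $t$ is $\tilde\pi_t$. The main theorem of \citet[Theorem S2]{ZSL2021} states that, for a sufficiently large ensemble size $m$ and number $\mK$ of iterations per stage,
\begin{equation}\label{old}
\limsup_{t\to\infty}W_2(\tilde\pi_t,\pi_t)=O\big(1/\liminf_tN_t\big),
\end{equation}
where $W_2$ is the second-order Wasserstein distance. It assumes that $\pi_t$ is strongly log-concave with curvature of order $N_t$, that $g$ is bounded, and that the predictive and filtering distributions stay within a fixed distance of each other. The first assumption excludes multimodal filters, and the second excludes linear dynamics. The third fails in general when the data come from (\ref{model}), since Gaussian errors are unbounded over time.

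The journal version \citep{ZSL2024} states convergence as $\mK$ increases, so consistency itself is due to those authors. We have not been able to consult its proofs. As we recall its theorem, it concerns a finite number of stages and keeps strong log-concavity and large $N_t$. Our detailed comparisons are therefore with (\ref{old}).

Time-uniform bounds are known for related algorithms. They hold under strong mixing for particle filters \citep{DelMoralG2001}, and for sequential MCMC with exactly invariant, uniformly ergodic kernels \citep{Finke2020}. On non-compact spaces, \citet{Whiteley2013} and \citet{Douc2014} control the asymptotic variance of particle filters. \citet{DelMoralG2026} obtain non-asymptotic perturbation bounds under a compatibility condition on the observations, which model-generated data satisfy only on finite horizons. \citet{KellyS2019} show that the optimal particle filter tracks the signal when the noise is small, and \citet{Whiteley2021} proves dimension-free contraction of the exact filter for linear dynamics and log-concave likelihoods. These results do not treat mini-batch Langevin moves, and they do not give the joint dependence of the error on $m$, $N_t$ and $p$.

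We determine that dependence for the unmodified Langevinized EnKF. The role of the sample size is played by
\[
s=\inf_ts_t,\qquad s_t=\lambda_{\min}(P_t),\qquad P_t=H_t^T\Gamma_t^{-1}H_t+U_t^{-1},
\]
and $s_t\asymp N_t$ under the assumptions behind (\ref{old}). Up to a term that vanishes as the number of iterations grows, we prove the time-uniform bound $O(1/(ms^2))$ for bounded $g$ and every $s$. For Lipschitz $g$ and large $s\gtrsim p$, we prove the bound $O(\sqrt p/(ms^2))$. Neither result assumes log-concavity or bounded innovations, and each has a matching lower bound.

Section 2 recalls the algorithm and locates the loss in (\ref{old}). Section 3 presents the upper bounds, and Section 4 the examples that attain them. Section 5 discusses what remains open. Formal statements and proofs are in the Appendix.

\section{Why is the Existing Bound Not Sharp?}

Suppose that the data of stage $t$ consist of $B_t=N_t/n_t$ blocks $(y_{t,b},H_{t,b})$ of size $n_t$, with $\Gamma_t=\mathrm{diag}(V_t,\ldots,V_t)$. The initial state $x_0$ is known, unless we say otherwise. The following is Algorithm 4 of \citet{ZSL2021}, with burn-in period $0\le k_0<\mK$ and learning rates $\epsilon_{t,k}$.

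\begin{algorithm}\label{alg} (Langevinized EnKF)
\begin{itemize}
\item[0.] (Initialization) Put $\mX_0=\{x_0\}$ and $x^i_{0,\mK}=x_0$. At stage $t$, start chain $i\in\{1,\ldots,m\}$ at $x^i_{t,0}\sim N(g(x^i_{t-1,\mK}),U_t)$, and repeat steps 1--5 for $k=1,\ldots,\mK$.
\item[1.] (Subsampling) Draw a block index $b$ uniformly, independently of the past and common to all chains. Put $K_{t,k}=\epsilon_{t,k}H_{t,b}^T(\epsilon_{t,k}H_{t,b}H_{t,b}^T+2V_t)^{-1}$ and $h_{t,k}=\epsilon_{t,k}/(2B_t)$.
\item[2.] (Resampling) For each $i$, draw $z^i\in\mX_{t-1}$ with probability proportional to the $N(g(z^i),U_t)$ density at $x^i_{t,k-1}$.
\item[3.] (Forecast) Put $x^{f,i}=x^i_{t,k-1}-h_{t,k}U_t^{-1}(x^i_{t,k-1}-g(z^i))+w^i$, with $w^i\sim N(0,2h_{t,k}I)$.
\item[4.] (Analysis) Put $x^i_{t,k}=x^{f,i}+K_{t,k}(y_{t,b}-H_{t,b}x^{f,i}-\eta^i)$, with $\eta^i\sim N(0,2V_t/B_t)$.
\item[5.] (Collection) If $k>k_0$, add every $x^i_{t,k}$ to the pool $\mX_t$.
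\end{itemize}
\end{algorithm}

Let $\mu_t$ be the empirical distribution of $\mX_t$, and let $\phi(\cdot;\omega,U)$ be the $N(\omega,U)$ density. The exact filter satisfies $\pi_t=\Phi_t(\pi_{t-1})$, where
\begin{equation}\label{Phi}
\Phi_t(\mu)(dx)\propto f(y_t|x)\Big\{\int\phi(x;g(z),U_t)\,\mu(dz)\Big\}dx .
\end{equation}
The proof of (\ref{old}) regards stage $t$ as a sampler for $\pi_t$ with a biased gradient. It bounds the bias by a multiple of $\sup|g|$ and divides by the curvature. That bound is the same for every pool, so it cannot reflect the accuracy of $\mu_{t-1}$.

We regard stage $t$ as a sampler for the Gaussian mixture $\nu_t=\Phi_t(\mu_{t-1})$, for which the gradient is unbiased. The algorithm is then an inexact form of the fully adapted particle filter of \citet{PittS1999}, in the same way as the sequential MCMC methods of \citet{Finke2020}. This view suggests the right order. Reweighting $m$ draws of variance $1/s$ by the next observation incurs a self-normalization bias of order $1/(ms)$, and the next update damps that bias by a further factor $1/s$. A proof has to deal with mixtures that are not log-concave, weights that are not bounded, and a preconditioner that depends on the same mini-batch as the gradient.

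\section{Convergence of the Langevinized EnKF}

We take $h_{t,k}\asymp s_t^{-1}k^{-\varpi}$ with $0<\varpi<1$, which includes the learning rates used for (\ref{old}). Define
\begin{equation}\label{defs}
\delta=(k_0+1)^{-\varpi/2},\qquad \bar m=m(\mK-k_0),\qquad m_*=m\{1+(\mK-k_0)\mK^{-\varpi}\}.
\end{equation}
Here $\bar m$ is the size of the pool, and $m_*\ge m$ is its effective size. We write $|\cdot|$ for the Euclidean norm and $\|X\|_q=(E|X|^q)^{1/q}$. The data may be fixed or random. For fixed data, $\|W_2(\tilde\pi_t,\pi_t)\|_2$ is simply $W_2(\tilde\pi_t,\pi_t)$.

\subsection{Data Assimilation with a Bounded Propagator}

The first result is Theorem \ref{thm1}, which we summarize as follows.

\begin{prop}\label{prop1}
Let $g$ be bounded and Lipschitz, and assume the regularity conditions of Appendix A. There is a constant $C$, independent of $m$, $\mK$, $k_0$ and $s$, such that
\[
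\sup_{t\ge1}\|W_2(\tilde\pi_t,\pi_t)\|_2\le C\Big(\frac1{m_*s^2}+\frac\delta s+\mK^{-\varpi/2}\Big).
\]
For every $1$-Lipschitz $\varphi$, the pool average $\mu_t(\varphi)$ estimates $\pi_t(\varphi)$ with mean squared error at most $C\{1/(m_*s)+\delta/m+\delta^2\}$.
\end{prop}

\begin{remark}
The assumptions behind (\ref{old}) imply ours (Remark \ref{remold}). Since $\delta\le1$, the result contains (\ref{old}) for every $m$ and $k_0$. As the burn-in period grows, it replaces $1/N$ by $1/(m_*N^2)$, where $N=\liminf_tN_t$.
\end{remark}

\begin{remark}
Large samples are not needed. If $U_t\preceq\Lambda I$, then $s\ge1/\Lambda$ whatever $H_t$ is. One may therefore observe a single coordinate per stage, and $\pi_t$ may have several modes. A large ensemble is not needed either. With $k_0=\lfloor\mK/2\rfloor$ and $\varpi=2/3$, a single chain has error $O(\mK^{-1/3})$ uniformly in time.
\end{remark}

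\subsection{Data Assimilation with an Unbounded Propagator}

The constant in Proposition \ref{prop1} depends on $p$ and on $\sup|g|$. With informative observations, Theorem \ref{thm2} removes the bound on $g$ and makes the dimension explicit.

\begin{prop}\label{prop2}
Let $g$ be Lipschitz, assume the regularity conditions of Appendix A, and fix $\alpha\in(0,1)$. Suppose that $p=O(s)$ and that $s$ exceeds a dimension-free threshold. Then, as soon as the last term is at most one,
\[
\sup_{t\ge1}\|W_2(\tilde\pi_t,\pi_t)\|_2\le C\frac{\sqrt p}{ms^2}+C'\bar m^{\alpha}\delta .
\]
Both constants are independent of $m$, $\mK$, $k_0$ and $s$, and $C$ is also independent of $p$.
\end{prop}

\begin{remark}
The condition $p=O(s)$ is already implicit in the large-sample setting of (\ref{old}). There $s_t\asymp N_t$, and once $s_t>\|U_t^{-1}\|$ the matrix $H_t$ must have full column rank, so $N_t\ge p$. The propagator need not be stable or differentiable. The leading term has no factor exponential in $p$, which gives quantitative support to the argument of \citet{ZSL2021} that their resampling step suffers little from weight degeneracy.
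\end{remark}

\section{Examples Attaining the Bounds}\label{secex}

Split the state into two halves, $x=(x',x'')$, and take
\begin{equation}\label{example}
g(x)=(0,\psi(x')),\qquad U_t=I,\qquad H_t^T\Gamma_t^{-1}H_t=(s-1)I,\qquad x_0=0 .
\end{equation}
Run Algorithm \ref{alg} with $B_t=1$, $h_{t,k}=s^{-1}k^{-\varpi}$ and $k_0=\mK-1$, so that $m_*\asymp m$. The first half of the state is renewed at each stage, which lets us calculate the bias in the mean of the second half. Theorem \ref{thm3} gives the following.

\begin{prop}\label{prop3}
There is an absolute constant $c>0$ such that, for all large $s$, all $m\ge1$ and all $t\ge2$, the quantity $\liminf_{\mK\to\infty}\|W_2(\tilde\pi_t,\pi_t)\|_2$ is at least
\begin{itemize}
\item[(a)] $c\sqrt p/(ms^2)$, if $\psi$ is the identity, $p\le s$, and the data come from the model;
\item[(b)] $c/(ms^2)$, if $p=2$, $\psi$ is truncation to $[-1,1]$, and the data are a suitable constant sequence.
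\end{itemize}
\end{prop}

In case (b) the filter is strongly log-concave, and the propagator and the data are bounded. So when only last iterates are collected, $1/(mN^2)$ is the exact worst-case order in the setting of (\ref{old}).

\section{Discussion}

We have obtained time-uniform error bounds for the Langevinized EnKF that are sharp in the ensemble size, the precision of the observations and the dimension. Log-concavity is unnecessary, and it suffices to have either a bounded propagator or informative observations.

Several questions remain. We do not claim that the rate $\mK^{-\varpi/2}$ is optimal, and we have not tracked the dimension in its constant. The lower bounds concern $k_0=\mK-1$. For longer collection periods, we do not know whether $m$ can be replaced by $m_*$ in Proposition \ref{prop2}. Finally, our results do not cover nonlinear measurement equations, or an unbounded propagator combined with partial observations, as in the Lorenz-96 experiment of \citet{ZSL2021}.

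\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\setcounter{remark}{0}
\renewcommand{\theremark}{S\arabic{remark}}

Section A lists the conditions. Section B studies one stage of the algorithm, and Section C describes how errors pass between stages. Section D proves the three theorems.

\section{Notation and Conditions}

The matrices $H_t$, $V_t$, $U_t$ and the learning rates are nonrandom. The data are independent of the random numbers used by the algorithm, and $E^y$ denotes expectation given all the data. For a locally Lipschitz function $u$, $|\nabla u|$ is its local Lipschitz constant, and $\osc u=\sup u-\inf u$. Put
\[
A_{t,b}=B_tH_{t,b}^TV_t^{-1}H_{t,b},\qquad a_{t,b}=B_tH_{t,b}^TV_t^{-1}y_{t,b},
\]
and let $A_t$ and $a_t$ be their averages over $b$, so that $P_t=A_t+U_t^{-1}$. Define
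\[
F_t(\omega)=P_t^{-1}(a_t+U_t^{-1}\omega),\quad \mN_t^\omega=N(F_t(\omega),P_t^{-1}),\quad G_t(z)=\int f(y_t|x)\phi(x;g(z),U_t)\,dx .
\]
Write $\mu^G$ for the probability measure proportional to $G\,d\mu$. Completing the square in (\ref{Phi}) gives
\begin{equation}\label{mixture}
\Phi_t(\mu)=\int\mN_t^{g(z)}\,\mu^{G_t}(dz).
\end{equation}
We center the states at the path $c_0=x_0$, $c_t=F_t(g(c_{t-1}))$. This is the 3DVAR recursion, which also underlies the analysis of \citet{KellyS2019}. The innovation and the mini-batch error along this path are measured by
\[
r_t=|c_t-g(c_{t-1})|,\quad \zeta_{t,b}=(a_{t,b}-a_t)-(A_{t,b}-A_t)c_t,\quad \sigma_{t,q}=\frac1{s_t}\Big(\frac1{B_t}\sum_b|\zeta_{t,b}|^q\Big)^{1/q}.
\]
We assume the following throughout.
\begin{itemize}
\item[(B.1)] $g$ is $L_g$-Lipschitz, and $\lambda I\preceq U_t\preceq\Lambda I$, for positive constants $L_g,\lambda,\Lambda$.
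\item[(B.2)] $\|A_{t,b}\|\le\kappa s_t$ and $\kappa^{-1}k^{-\varpi}\le s_th_{t,k}\le\kappa k^{-\varpi}$, for some $\kappa\ge1$ and $\varpi\in(0,1)$.
\item[(B.3)] $\sigma_q:=\sup_t\|\sigma_{t,q}\|_q<\infty$ for every $q\ge2$.
\item[(B.4)] For some $\kappa_0\ge1$, $E\exp(\kappa_0^{-1}\sum_{t\in\mathcal I}r_t^2)\le e^{p|\mathcal I|}$ for every finite interval $\mathcal I$ of stages.
\end{itemize}
By (B.1), $s\ge1/\Lambda$. With $|x|_P^2=x^TPx$, we also have
\begin{equation}\label{Flip}
|F_t(\omega)-F_t(\omega')|\le\frac{|\omega-\omega'|}{\lambda s_t},\qquad |F_t(\omega)-F_t(\omega')|_{P_t}^2\le\frac{|\omega-\omega'|^2}{\lambda^2s_t}.
\end{equation}

\begin{remark}\label{remold}
The hypotheses of \citet[Theorem S2]{ZSL2021} imply (B.1)--(B.4) from the second stage on, with $s_t\asymp N_t$. We read their lower bound on $U_t$ as uniform in $t$, as their proof requires. Since
\[
-\nabla^2\log\pi_t(x)=P_t-U_t^{-1}\Cov\{g(x_{t-1})\,|\,x_t=x,y_{1:t-1}\}U_t^{-1}
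\]
and $g$ is bounded, their (A.1) and (A.2) make all eigenvalues of $P_t$ of order $N_t$. They bound the second moment of $\pi_t$. By (\ref{mixture}) and (\ref{Flip}), this bounds $c_t$ and $r_t$, and together with their (A.6) it bounds $\mathrm{tr}\,U_t$. A maximum over $B_t$ blocks is at most $\sqrt{B_t}$ times the root mean square. Their (A.4), whose variance constant is $O(B_t)$, therefore gives
\[
|(a_{t,b}-a_t)-(A_{t,b}-A_t)x|\le CB_t(p+|x|^2)^{1/2}\quad\text{for all }b\text{ and }x.
\]
As $B_t\le N_t$, this yields (B.3) and the bound on $A_{t,b}$. Their learning rate is of order $n_t^{-1}k^{-\varpi}$, so $h_{t,k}\asymp N_t^{-1}k^{-\varpi}$.
\end{remark}

\begin{remark}\label{remdata}
Let the data come from (\ref{model}), and assume (B.1), (B.2) and $B_t\le\kappa s_t$. If $g$ is bounded, or if $s\ge2L_g/\lambda$, then (B.3) and (B.4) hold. To see this, note that
\[
c_t-x_t=\xi_t+P_t^{-1}U_t^{-1}\{g(c_{t-1})-g(x_{t-1})\},\qquad \xi_t=P_t^{-1}(H_t^T\Gamma_t^{-1}\eta_t-U_t^{-1}u_t)\sim N(0,P_t^{-1}).
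\]
In either case, $r_t+|c_t-x_t|\le C+C\sum_{j\le t}2^{j-t}(|\xi_j|+|u_j|)$. Hence
\[
\sum_{t\in\mathcal I}r_t^2\le C|\mathcal I|+C\sum_j\theta_j(|\xi_j|^2+|u_j|^2),\qquad 0\le\theta_j\le2,\quad\sum_j\theta_j\le2|\mathcal I|.
\]
The pairs $(\xi_j,u_j)$ are independent Gaussian vectors with covariance at most $2\Lambda I$, and (B.4) follows. When $s\ge2L_g/\lambda$, the constant $\kappa_0$ depends only on $L_g$ and $\Lambda$. Condition (B.3) follows from the bound on $|c_t-x_t|$ and from $a_{t,b}-A_{t,b}x_t\sim N(0,B_tA_{t,b})$.
\end{remark}

\section{Convergence within One Stage}

Let $\mF_t$ be generated by the data and all random variables drawn up to the end of stage $t$, including the auxiliary ones introduced below. In this section we fix $t$ and one chain, and usually drop their indices. \emph{All norms and expectations are conditional on $\mF_{t-1}$.} Constants depend only on $p$, $\lambda$, $\Lambda$, $\kappa$, $\varpi$ and the moment order $q$. Put
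\[
D=D_t=\max_{z\in\mX_{t-1}}|g(z)-g(c_{t-1})|,\qquad\Theta_q=\Theta_{t,q}=1+r_t+D_t+\sigma_{t,q}.
\]
Let $v_k=x_{t,k}-c_t$ and $\vartheta(z)=U^{-1}\{g(z)-g(c_{t-1})\}$. With $J=(I+h_kA_b)^{-1}$, the gain satisfies $I-KH_b=J$ and $K=\frac12\epsilon_kJH_b^TV^{-1}$. Steps 3 and 4 therefore read
\begin{equation}\label{recursion}
v_k=J\big[v_{k-1}+h_k\{\zeta_b+\vartheta(z)-U^{-1}v_{k-1}\}+w_k+w_k'\big],
\end{equation}
where $w_k\sim N(0,2h_kI)$ and, given $b$, $w_k'\sim N(0,2h_k^2A_b)$.

Let $\bar\vartheta(v)$ be the mean of $\vartheta(z)$ in step 2 when $v_{k-1}=v$. Its Jacobian is the covariance matrix of $\vartheta(z)$, so $|\bar\vartheta|\le D/\lambda$ and $\Lip\bar\vartheta\le(D/\lambda)^2$. Let $\nu$ be $\nu_t$ translated by $-c_t$. By (\ref{Phi}), $\nabla\log\nu(v)=-Pv+\bar\vartheta(v)$.

Put $\tau_k=h_1+\cdots+h_k$, and let $k(\tau)$ be the largest $k$ with $\tau_k\le\tau$. Realize $w_k$ as $\sqrt2(\mathsf B_{\tau_k}-\mathsf B_{\tau_{k-1}})$ for a Brownian motion $\mathsf B$. For a starting index $k_1\ge0$, draw $Y_{\tau_{k_1}}\sim\nu$ independently of the other variables of stage $t$, and let
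\begin{equation}\label{aux}
dY_\tau=\{-PY_\tau+\bar\vartheta(v_{k(\tau)})\}\,d\tau+\sqrt2\,d\mathsf B_\tau,\qquad\tau_{k_1}\le\tau\le\tau_\mK .
\end{equation}
The nonlinear part of the drift is evaluated at the iterate. It thus cancels in $v-Y$, and no convexity is needed to compare the two.

\begin{lemma}\label{lemlin}
There is a process $Z$ with $Z_\tau\sim N(0,P^{-1})$ and $|Y_\tau-Z_\tau|\le D/(\lambda s_t)$. For $q\ge2$,
\[
\|v_{k(\tau)}-Y_\tau\|_q^2\le Ce^{-s_t(\tau-\tau_{k_1})}\|v_{k_1}-Y_{\tau_{k_1}}\|_q^2+C\Theta_q^2\{k(\tau)+1\}^{-\varpi}.
\]
\end{lemma}

\begin{proof}
By (\ref{mixture}), we may write $Y_{\tau_{k_1}}=Z_{\tau_{k_1}}+P^{-1}\vartheta(z)$ with $Z_{\tau_{k_1}}\sim N(0,P^{-1})$ and $z$ in the pool. Let $dZ=-PZ\,d\tau+\sqrt2\,d\mathsf B$, a stationary process. Variation of constants gives the bound on $Y-Z$. In particular, $\|Y_\tau\|_q\le C\Theta_q$.

Write $\gamma_k=s_th_k\le\kappa$. Each of $h_k$, $h_k\|A_b\|$, $h_k\|U^{-1}\|$ and $\|J-I\|$ is at most $C\gamma_k$, and $\|J-I+h_kA_b\|\le C\gamma_k^2$. Moreover,
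\begin{equation}\label{increment}
\|Y_\tau-Y_{\tau_{k-1}}\|_q\le C\gamma_k^{1/2}\Theta_q\quad\text{for }\tau_{k-1}\le\tau\le\tau_k .
\end{equation}
Let $e_k=v_k-Y_{\tau_k}$. Subtracting (\ref{aux}) from (\ref{recursion}) gives $e_k=(I-h_kP)e_{k-1}+\xi_k+\xi_k'$, where
\[
\xi_k=h_k\{\zeta_b-(A_b-A)v_{k-1}+\vartheta(z)-\bar\vartheta(v_{k-1})\}+w_k'
\]
has mean zero given the past, and
\[
\|\xi_k\|_q\le C\gamma_k(\Theta_q+\|e_{k-1}\|_q),\qquad\|\xi_k'\|_q\le C\gamma_k^{3/2}(\Theta_q+\|e_{k-1}\|_q).
\]
If $E(\xi|X)=0$, then $\|X+\xi\|_q^2\le\|X\|_q^2+C\|\xi\|_q^2$, by a second-order expansion of $|\cdot|^q$ and H\"older's inequality. For small $\gamma_k$ we have $\|I-h_kP\|=1-\gamma_k$. Using $(a+a')^2\le(1+\gamma_k/2)a^2+(1+2/\gamma_k)a'^2$ to separate $\xi'_k$, we obtain
\[
\|e_k\|_q^2\le(1-\gamma_k)\|e_{k-1}\|_q^2+C\gamma_k^2\Theta_q^2
\]
for all $k$ larger than a constant. For the remaining $k$, $\|e_k\|_q\le C(\|e_{k-1}\|_q+\Theta_q)$. Splitting the sum at $k/2$ shows that $\sum_{j\le k}\gamma_j^2e^{-s_t(\tau_k-\tau_j)}\le Ck^{-\varpi}$. Iteration proves the claim at the times $\tau_k$, and (\ref{increment}) extends it to all $\tau$.
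\end{proof}

We next compare $Y$ with $\nu$ through Girsanov's theorem and a log-Sobolev inequality, in the spirit of \citet{Raginsky2017} and \citet{VempalaW2019}. Say that $\nu$ satisfies LSI$(T)$ if $\mathrm{Ent}_\nu(u^2)\le2T\nu(|\nabla u|^2)$ for all smooth $u$. We use three known facts.
\begin{itemize}
\item The convolution of $N(0,I)$ with a probability measure on a ball of radius $R$ satisfies LSI$(6(1+4R^2)e^{4R^2})$ \citep[Corollary 1]{Chen2021}.
\item LSI$(T)$ implies $W_2^2(\cdot,\nu)\le2T\KL(\cdot\,|\,\nu)$ \citep{OttoV2000}.
\item Under LSI$(T)$, the semigroup $\mathsf S$ generated by $\Delta+\nabla\log\nu\cdot\nabla$ satisfies $\|\mathsf S_Tu\|_{L^4(\nu)}\le\|u\|_{L^2(\nu)}$. This is Gross's theorem \citep[Theorem 5.2.3]{BGL2014}.
\end{itemize}
By the first fact, applied after the change of variables $v\mapsto P^{1/2}v$, our $\nu$ satisfies LSI$(T)$ with
\[
T=\frac6{s_t}\Big(1+\frac{4D^2}{\lambda^2s_t}\Big)\exp\Big(\frac{4D^2}{\lambda^2s_t}\Big).
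\]
Let $\mG_{t,k_1}$ be generated by $\mF_{t-1}$, all block indices of stage $t$, and the iterates of all chains up to iteration $k_1$. Write $\mG_t=\mG_{t,0}$. Given $\mG_t$, the $m$ chains are independent.

\begin{lemma}\label{lemstage}
There is a constant $C_0=C_0(\lambda,\varpi)$ such that, with $C_D=C(1+D)^4e^{C_0D^2/s_t}$ and $k>k_1$,
\begin{equation}\label{restart}
\big\|W_2(\Law(x_{t,k}|\mG_{t,k_1}),\nu_t)\big\|_2^2\le C_D\big\{2^{-(\tau_k-\tau_{k_1})/T}\|v_{k_1}-Y_{\tau_{k_1}}\|_2^2+\Theta_2^2k^{-\varpi}\big\}.
\end{equation}
For $k_1=0$ and $k\ge1$,
\begin{equation}\label{stage}
\big\|W_2(\Law(x_{t,k}|\mG_t),\nu_t)\big\|_2^2\le C_D\Theta_2^2k^{-\varpi},\qquad\|v_k-Y_{\tau_k}\|_q\le C\Theta_qk^{-\varpi/2}.
\end{equation}
\end{lemma}

\begin{proof}
First condition on $\mG_{t,k_1}$, and denote this expectation by $E'$. The drift in (\ref{aux}) equals $\nabla\log\nu(Y_\tau)+\beta_\tau$, where $\beta_\tau=\bar\vartheta(v_{k(\tau)})-\bar\vartheta(Y_\tau)$ is bounded and adapted. Let $\KL_\tau$ be the relative entropy of the law of $Y_\tau$ with respect to $\nu$.

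By Girsanov's theorem, on any time interval the path of $Y$ has relative entropy at most $\frac14\int E'|\beta|^2$ with respect to the Langevin diffusion with the same initial law. Hence $\KL_\tau\le\frac14\int_{\tau_{k_1}}^\tau E'|\beta|^2$. For $\tau\ge\tau_{k_1}+T$ and bounded $u$, two applications of the variational formula for relative entropy give
\begin{align*}
\tfrac12E'u(Y_\tau)&\le E'\log\mathsf S_Te^{u/2}(Y_{\tau-T})+\tfrac14\int_{\tau-T}^\tau E'|\beta|^2,\\
4E'\log\mathsf S_Te^{u/2}(Y_{\tau-T})&\le\KL_{\tau-T}+\log\|\mathsf S_Te^{u/2}\|_{L^4(\nu)}^4\le\KL_{\tau-T}+2\log\nu(e^u).
\end{align*}
Taking the supremum over $u$ yields $\KL_\tau\le\frac12\KL_{\tau-T}+\frac12\int_{\tau-T}^\tau E'|\beta|^2$. By iteration,
\[
\KL_{\tau_k}\le(D/\lambda)^4\int_{\tau_{k_1}}^{\tau_k}2^{-(\tau_k-\tau)/T}E'|v_{k(\tau)}-Y_\tau|^2\,d\tau .
\]
Now average over $\mG_{t,k_1}$ and insert Lemma \ref{lemlin}. Since $T\ge6/s_t$,
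\[
\int_{\tau_{k_1}}^{\tau_k}2^{-(\tau_k-\tau)/T}e^{-s_t(\tau-\tau_{k_1})}d\tau\le\frac2{s_t}\,2^{-(\tau_k-\tau_{k_1})/T}.
\]
If $k(\tau)+1<k/2$, then $\tau_k-\tau\ge k^{1-\varpi}/(2\kappa s_t)$. Therefore
\[
\int_0^{\tau_k}2^{-(\tau_k-\tau)/T}\{k(\tau)+1\}^{-\varpi}d\tau\le CT\big\{k^{-\varpi}+2^{-k^{1-\varpi}/(2\kappa s_tT)}\big\}\le CT(s_tT)^{\frac{\varpi}{1-\varpi}}k^{-\varpi}.
\]
Any fixed power of $T$ or of $s_tT$ is at most $Ce^{C_0D^2/s_t}$ for a suitable $C_0$. The transport inequality bounds the distance from the law of $Y_{\tau_k}$ to $\nu$, and Lemma \ref{lemlin} bounds $v_k-Y_{\tau_k}$. This proves (\ref{restart}).

For (\ref{stage}), note that $x_{t-1,\mK}\in\mX_{t-1}$, so $\|v_0-Y_0\|_q\le C\Theta_q$. Also $e^{-s_t\tau_k}\le Ck^{-\varpi}$ and $2^{-\tau_k/T}\le C(s_tT)^{\varpi/(1-\varpi)}k^{-\varpi}$. It remains to enlarge $C_0$.
\end{proof}

\section{Propagation of Errors across Stages}

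From here on, norms are unconditional unless we say otherwise. Fix a final stage $t$. Let $\mC_t$ be the class of Lipschitz functions $\varphi$, possibly depending on the data, with $\pi_t(|\nabla\varphi|^2)\le1$. Part (i) of the next lemma is due to \citet{Peyre2018}, and its proof follows \citet{Ledoux2017}.

\begin{lemma}\label{lemdual}
(i) Let $\nu$ have a density and a finite second moment. If $|\nu(\varphi)-\pi_t(\varphi)|\le a$ for all $\varphi\in\mC_t$, then $W_2(\nu,\pi_t)\le2a$.

(ii) Let $\varsigma=\pi_{t-1}^{G_t}$. For $\varphi\in\mC_t$,
\[
|\nabla_\omega\,\mN_t^\omega(\varphi)|\le\frac1{\lambda s}\exp\Big\{\frac1{2\lambda^2s}\int|\omega-g(z)|^2\varsigma(dz)\Big\}.
\]
\end{lemma}

\begin{proof}
(i) For bounded Lipschitz $u_0$, let $u_\tau(x)=\inf_z\{u_0(z)+|x-z|^2/(2\tau)\}$, so that $\partial_\tau u_\tau=-\frac12|\nabla u_\tau|^2$ almost everywhere. Let $\rho_\tau=\nu+(1-\tau)^2(\pi_t-\nu)\ge(1-\tau)^2\pi_t$. With $X=(1-\tau)\pi_t(|\nabla u_\tau|^2)^{1/2}$, we have $\frac d{d\tau}\rho_\tau(u_\tau)\le2aX-X^2/2\le2a^2$. Thus $\nu(u_1)-\pi_t(u_0)\le2a^2$, and Kantorovich duality gives $\frac12W_2^2\le2a^2$.

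(ii) By (\ref{Flip}) and the Cauchy--Schwarz inequality, the left side is at most $(\lambda s)^{-1}\{\int(\mN_t^\omega)^2/\pi_t\}^{1/2}$, where measures are identified with their densities. Let $\bar\omega=\varsigma(g)$. Jensen's inequality in (\ref{mixture}) gives
\[
\pi_t\ge\exp\int\log\mN_t^{g(z)}\,\varsigma(dz)=\mN_t^{\bar\omega}\exp\Big\{-\frac12\int|F_t(g(z))-F_t(\bar\omega)|_{P_t}^2\,\varsigma(dz)\Big\}.
\]
Since $\int(\mN_t^\omega)^2/\mN_t^{\bar\omega}=\exp|F_t(\omega)-F_t(\bar\omega)|_{P_t}^2$, we get $\int(\mN_t^\omega)^2/\pi_t\le\exp\int|F_t(\omega)-F_t(g(z))|_{P_t}^2\varsigma(dz)$. Now apply (\ref{Flip}).
\end{proof}

We use the standard telescoping decomposition of \citet{DelMoralG2001}. Set $\ell_t=1$ and $\varphi_t=\varphi$. For $j=t,\ldots,1$, define
\[
\hat\ell_{j-1}(\omega)=\int\phi(x;\omega,U_j)f(y_j|x)\ell_j(x)\,dx,\qquad Q_j^\omega=(\mN_j^\omega)^{\ell_j},\qquad\hat\varphi_{j-1}(\omega)=Q_j^\omega(\varphi_j),
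\]
and put $\ell_{j-1}=\hat\ell_{j-1}\circ g$ and $\varphi_{j-1}=\hat\varphi_{j-1}\circ g$. Thus $\ell_j$ is the likelihood of $y_{j+1:t}$ given $x_j$, which is positive and bounded, and $\varphi_j(z)$ is the mean of $\varphi(x_t)$ given $x_j=z$ and $y_{j+1:t}$. Differentiating under the integral sign,
\begin{equation}\label{derivs}
\nabla\log\hat\ell_{j-1}(\omega)=U_j^{-1}\int(x-\omega)\,Q_j^\omega(dx),\qquad\nabla\hat\varphi_{j-1}(\omega)=U_j^{-1}\Cov_{Q_j^\omega}(x,\varphi_j).
\end{equation}
Let $\Psi_j(\mu)=\mu(\ell_j\varphi_j)/\mu(\ell_j)$. Then $\Psi_{j-1}=\Psi_j\circ\Phi_j$. Hence, for any sequence of probability measures $\mu_j$ and $\nu_j=\Phi_j(\mu_{j-1})$,
\begin{equation}\label{telescope}
\nu_t(\varphi)-\pi_t(\varphi)=\sum_{j=1}^{t-1}\{\Psi_j(\mu_j)-\Psi_j(\nu_j)\}+\{\Psi_0(\mu_0)-\Psi_0(\pi_0)\}.
\end{equation}
The last term vanishes when $\mu_0=\pi_0$. Each of the others is the error of a self-normalized average, which we expand as in \citet{Agapiou2017}. With $\bar\ell=\ell_j/\nu(\ell_j)$ and $u=\bar\ell\,\{\varphi_j-\Psi_j(\nu)\}$, we have $\nu(\bar\ell)=1$, $\nu(u)=0$ and
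\begin{equation}\label{ratio}
\Psi_j(\mu)-\Psi_j(\nu)=\frac{\mu(u)}{\mu(\bar\ell)}=\mu(u)+\frac{\mu(u)\{1-\mu(\bar\ell)\}}{\mu(\bar\ell)} .
\end{equation}

The data will enter through $R_j=\sum_{i\ge1}2^{-|i-j|}(1+r_i)$, $j\ge0$. These satisfy $R_j\ge1$ and $R_{j\pm1}\le2R_j$, and $R_j\ge1+r_j$ for $j\ge1$. By the Cauchy--Schwarz inequality, $R_j^2\le18\sum_d\frac13 2^{-|d|}(1+r_{j+d}^2)$, where $d$ runs over the integers and $r_i=0$ for $i\le0$. Jensen's inequality over $d$ and (B.4) then give, for every interval $\mathcal I$,
\begin{equation}\label{Rmom}
E\exp\Big(a\sum_{j\in\mathcal I}R_j^2\Big)\le\exp(36\kappa_0\,a\,p\,|\mathcal I|),\qquad0\le a\le\frac1{18\kappa_0}.
\end{equation}

\section{Proofs for the Convergence of Algorithm \ref{alg}}

\subsection{Convergence with a Bounded Propagator}

In this subsection $|g|\le M_g$. Constants may depend on $p$, $M_g$ and the constants in (B.1)--(B.4), but not on $t$, $m$, $\mK$, $k_0$ or $s$. Put $\Theta_j=1+r_j+\sigma_{j,2}$ and $\mV=1/(m_*s)+\delta/m+\delta^2$.

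\begin{lemma}\label{lempool}
For every $\mF_{j-1}$-measurable $1$-Lipschitz function $u$,
\[
|E\{\mu_j(u)-\nu_j(u)\,|\,\mF_{j-1}\}|\le C\Theta_j\delta,\qquad E[\{\mu_j(u)-\nu_j(u)\}^2\,|\,\mF_{j-1}]\le C\Theta_j^2\mV .
\]
\end{lemma}

\begin{proof}
Condition on $\mF_{j-1}$ and assume $\nu_j(u)=0$. In Lemma \ref{lemstage} we now have $D\le2M_g$, $C_D\le C$ and $T\le C/s_j$. For $k>k_0$, (\ref{stage}) gives $\|E\{u(x^i_{j,k})|\mG_j\}\|_2\le C\Theta_j\delta$. This proves the first claim. By independence given $\mG_j$, it also shows that a pair of pool members from different chains contributes at most $C\Theta_j^2\delta^2$ to the second moment.

By (\ref{mixture}) and (\ref{Flip}), $\nu_j(|x-c_j|^2)\le C/s$. Hence, for $k>k_0$, both $\|v_k\|_2$ and $\|u(x^i_{j,k})\|_2$ are at most $a:=C(s^{-1/2}+\Theta_j\delta)$. For $k_0<k_1\le k$, conditioning on $\mG_{j,k_1}$ and using (\ref{restart}) gives
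\[
|E\,u(x^i_{j,k_1})u(x^i_{j,k})|\le Ca\big\{a\exp(-(k-k_1)\mK^{-\varpi}/C)+\Theta_j\delta\big\}.
\]
The average of the exponential over such pairs is at most $\min\{1,C\mK^\varpi/(\mK-k_0)\}\le Cm/m_*$. Pairs from the same chain form a fraction $1/m$ of all pairs, and the second claim follows.
\end{proof}

\begin{lemma}\label{lembdd}
Let $\varphi\in\mC_t$ and $0\le j<t$, and let $\bar R_j$ be the average of $R_{j+1},\ldots,R_t$. Then
\[
\osc\log\ell_j+\Lip\log\ell_j\le CR_j,\qquad\osc\varphi_j+\Lip\varphi_j\le\frac{e^{C(R_j+\bar R_j)}}{s\,(t-j)^2}.
\]
\end{lemma}

\begin{proof}
Let $o_j=\osc\log\ell_j$, so that $o_t=0$, and let $|\omega|\le M_g$. Since $\KL(Q_j^\omega|\mN_j^\omega)\le o_j$, the transport inequality puts the mean of $Q_j^\omega$ within $(2\Lambda o_j)^{1/2}$ of $F_j(\omega)$. Also $|F_j(\omega)-\omega|\le r_j+C$. By (\ref{derivs}),
\[
|\nabla\log\hat\ell_{j-1}(\omega)|\le C(R_j+o_j^{1/2}),\qquad\text{and so}\qquad o_{j-1}\le CR_j+o_j/4 .
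\]
As $R_j\le2R_{j-1}$, backward induction gives the first claim.

By (\ref{Flip}), any two of the measures $\mN_j^\omega$ with $|\omega|\le M_g$ share a mass of at least $1/C$. Moreover $Q_j^\omega\ge e^{-o_j}\mN_j^\omega$. For $1\le j<t$ this gives the first of the inequalities
\[
\osc\varphi_{j-1}\le(1-e^{-CR_j})\osc\varphi_j,\qquad\Lip\varphi_{j-1}\le e^{CR_j}\osc\varphi_j .
\]
The second follows from (\ref{derivs}) and $Q_j^\omega\le e^{o_j}\mN_j^\omega$. Lemma \ref{lemdual}(ii) gives $\osc\varphi_{t-1}+\Lip\varphi_{t-1}\le C/s$. Hence
\[
\osc\varphi_j+\Lip\varphi_j\le s^{-1}e^{CR_j}\exp\Big(-\sum_{i=j+1}^te^{-CR_i}\Big).
\]
By Jensen's inequality the sum is at least $(t-j)e^{-C\bar R_j}$. Finally use $e^{-x}\le2/x^2$.
\end{proof}

\begin{theorem}\label{thm1}
Assume (B.1)--(B.4) and $|g|\le M_g$. For all $t\ge1$, $m\ge1$ and $0\le k_0<\mK$, and every $1$-Lipschitz $\varphi$,
\[
\|W_2(\tilde\pi_t,\pi_t)\|_2\le C\Big(\frac1{m_*s^2}+\frac\delta s+\mK^{-\varpi/2}\Big),\qquad\|\mu_t(\varphi)-\pi_t(\varphi)\|_2\le C\mV^{1/2}.
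\]
If the exact filter starts from an arbitrary law $\pi_0$, and the algorithm from an arbitrary pool containing the points $x^i_{0,\mK}$, both bounds hold after adding $Ct^{-2}$.
\end{theorem}

\begin{proof}
Let $\varphi\in\mC_t$, and apply (\ref{ratio}) with $\mu=\mu_j$ and $\nu=\nu_j$. By Lemma \ref{lembdd}, the quantities $\bar\ell$, $1/\bar\ell$ and $\Lip\bar\ell$ are at most $e^{CR_j}$, and $\Lip u\le e^{C(R_j+\bar R_j)}s^{-1}(t-j)^{-2}$. Put $\Xi_j=\Theta_j^2e^{C(R_j+\bar R_j)}$. Lemma \ref{lempool} and the Cauchy--Schwarz inequality give
\[
|E^y\{\Psi_j(\mu_j)-\Psi_j(\nu_j)\}|\le\frac{\Xi_j(\delta+\mV)}{s(t-j)^2},\qquad
\big[E^y\{\Psi_j(\mu_j)-\Psi_j(\nu_j)\}^2\big]^{1/2}\le\frac{\Xi_j\mV^{1/2}}{s(t-j)^2}.
\]
The variable $\Xi_j$ does not depend on $\varphi$, and $\|\Xi_j\|_2\le C$ by (B.3), (\ref{Rmom}) and Jensen's inequality. Sum the first bound in (\ref{telescope}) and apply Lemma \ref{lemdual}(i). This gives
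\[
\|W_2(E^y\nu_t,\pi_t)\|_2\le C(\delta+\mV)/s\le C\{1/(m_*s^2)+\delta/s\}.
\]
By the joint convexity of $W_2^2$ and (\ref{stage}) with $k=\mK$, we have $\|W_2(\tilde\pi_t,E^y\nu_t)\|_2\le C\mK^{-\varpi/2}$. The first assertion follows.

For the second assertion, sum the second bound, and apply Lemma \ref{lempool} to $\mu_t(\varphi)-\nu_t(\varphi)$. With arbitrary initial conditions, the last term of (\ref{telescope}) is at most $\osc\varphi_0$, which Lemma \ref{lembdd} bounds by a variable of norm at most $Ct^{-2}$.
\end{proof}

Under the assumptions of Remark \ref{remold}, any stage can serve as stage $0$. The bounds then hold for $\limsup_{t\to\infty}$ with $s$ replaced by $\liminf_ts_t$, whatever the prior of $x_1$. This is the form that contains (\ref{old}).

\subsection{Convergence with an Unbounded Propagator}

Fix $\kappa_1\ge1$ and $\alpha\in(0,1)$, and assume $p\le\kappa_1s$ and $s\ge s_0$. In this subsection, $C$ and $s_0$ depend only on $L_g$, $\lambda$, $\Lambda$, $\kappa_0$, $\kappa_1$, $\varpi$ and $\alpha$. We increase $s_0$ finitely many times. Constants $C'$ may depend in addition on $p$, $\kappa$ and the $\sigma_q$. Put $\theta=L_g^2/\lambda^2$.

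Let $\mN$ be Gaussian with mean $c$ and covariance at most $I/s$. For locally Lipschitz $u$ with $\mN(u)=0$, for $q\ge1$ and for $0\le a\le s/4$,
\begin{equation}\label{gauss}
\|u\|_{L^q(\mN)}\le\frac{C_q}{\sqrt s}\|\nabla u\|_{L^q(\mN)},\qquad\mN(e^u)\le\mN(e^{2|\nabla u|^2/s}),\qquad\mN(e^{a|x-c|^2})\le e^{2ap/s},
\end{equation}
where $C_q$ depends only on $q$. The third inequality is a direct calculation. The first two follow from the Maurey--Pisier inequality \citep[Theorem 2.2]{Pisier1986}: $E\,\Upsilon(u(X))\le E\,\Upsilon(\frac\pi2\nabla u(X)\cdot(X'-c))$ for convex $\Upsilon$ and independent $X,X'\sim\mN$.

\begin{lemma}\label{lemlip}
Let $\varphi\in\mC_t$ and $1\le j<t$.
\begin{itemize}
\item[(i)] $|\nabla\log\ell_j(z)|\le C(R_j+|z-c_j|)$.
\item[(ii)] Let $\mN=N(c,P_j^{-1})$ and $\tilde\ell=\ell_j\exp\{-\mN(\log\ell_j)\}$. Then $\mN(\tilde\ell^{\pm16})\le C\exp\{C(R_j^2+|c-c_j|^2)/s\}$.
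\item[(iii)] $|\nabla\varphi_j(z)|\le L_j\exp(\theta|z-c_j|^2/s)$, where $L_j=\prod_{i=j+1}^t(C/s)e^{CR_i^2/s}$. Moreover, $\|L_j\|_8\le(C/s)^{t-j}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use backward induction with the constant $C_1=(L_g/\lambda)(L_g+4+2\sqrt{2\kappa_1})$. The bound is trivial for $\ell_t$. Assume it for $\ell_j$. Let $\omega=g(z)$, $d=|z-c_{j-1}|$ and $a^2=Q_j^\omega(|x-F_j(\omega)|^2)$. For large $s_0$, $|F_j(\omega)-c_j|\le d/8$. Integration by parts gives
\[
sa^2\le Q_j^\omega(|x-F_j(\omega)|_{P_j}^2)=p+Q_j^\omega\{(x-F_j(\omega))\cdot\nabla\log\ell_j\}\le p+C_1a(R_j+d+a).
\]
For $s\ge16C_1$ this implies
\begin{equation}\label{spread}
a\le\sqrt{2\kappa_1}+(R_j+d)/8 .
\end{equation}
By (\ref{derivs}), $|\nabla\log\ell_{j-1}(z)|\le(L_g/\lambda)(a+d/8+r_j+L_gd)\le C_1(R_{j-1}+d)$.

(ii) Combine (i) with the second and third inequalities in (\ref{gauss}).

(iii) The measure $\varsigma$ of Lemma \ref{lemdual} is the law at time $t-1$ of the Markov chain that starts at $x_0$ and has kernels $Q_j^{g(z)}$. Let $\rho_j$ be the root mean square distance of this chain from $c_j$. By (\ref{spread}), $\rho_j\le CR_j+\rho_{j-1}/4$, so $\rho_j\le CR_j$. Lemma \ref{lemdual}(ii) now gives the claim for $j=t-1$.

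Assume the claim for $j$, keep $\omega$ and $d$ as above, and let $\mN=\mN_j^\omega$. By Jensen's inequality $\mN(\tilde\ell)\ge1$, so $Q_j^\omega\le\tilde\ell\,\mN$. For any locally Lipschitz $u$, (\ref{gauss}) gives
\[
\Var_{Q_j^\omega}(u)\le\|\tilde\ell\|_{L^2(\mN)}\|u-\mN(u)\|_{L^4(\mN)}^2\le\frac Cs\|\tilde\ell\|_{L^2(\mN)}\|\nabla u\|_{L^4(\mN)}^2 .
\]
Apply this to $\varphi_j$ and to linear functions with unit gradient. Since $|F_j(\omega)-c_j|^2\le\theta d^2/s^2$, part (ii) and (\ref{derivs}) yield
\[
|\nabla\varphi_{j-1}(z)|\le(C/s)L_j\exp(CR_j^2/s+Cd^2/s^3).
\]
For large $s_0$ we have $C/s^2\le\theta$, which closes the induction. The moment bound follows from (\ref{Rmom}) and $p\le\kappa_1s$.
\end{proof}

\begin{theorem}\label{thm2}
Assume (B.1)--(B.4), $p\le\kappa_1s$ and $s\ge s_0$. There are constants $C$ and $C'$, with the dependence specified above, such that whenever $C'\bar m^\alpha\delta\le1$,
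\[
\sup_{t\ge1}\|W_2(\tilde\pi_t,\pi_t)\|_2\le C\frac{\sqrt p}{ms^2}+C'\bar m^\alpha\delta .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lemlip} involves exponential weights, whereas Lemma \ref{lemlin} controls only polynomial moments. We therefore first replace the pool on a rare event.

\emph{Step 1: truncation.} Let $q=16/\alpha$ and $d_j=\max_{z\in\mX_j}|z-c_j|$, so that $d_0=0$ and $D_j\le L_gd_{j-1}$. Construct $Y$ and $Z$ with $k_1=0$ for each chain at each stage. Let $Z_j^*$ and $e_j^*$ be the maxima of $|Z_{\tau_k}|$ and $|v_k-Y_{\tau_k}|$ over the $\bar m$ members of $\mX_j$. By Lemma \ref{lemlin} and (\ref{stage}),
\[
d_j\le\tfrac12d_{j-1}+Z_j^*+e_j^*,\qquad\|Z_j^*\|_q\le C'\bar m^{1/q},\qquad\|e_j^*\|_q\le C'\bar m^{1/q}\delta\,(1+\|d_{j-1}\|_q).
\]
Since $\bar m^\alpha\delta$ is small, induction gives $\|d_j\|_q\le C'\bar m^{1/q}$ and $\|e_j^*\|_q\le C'\bar m^{2/q}\delta$. Let $\Omega_j=\{\sum_{i\le j}2^{i-j}e_i^*\le1\}\in\mF_j$. By Markov's inequality,
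\begin{equation}\label{rare}
\Pr(\Omega_j^c)^{1/16}\le\Pr(\Omega_j^c)^{1/q}\le C'\bar m^{\alpha/8}\delta .
\end{equation}
On $\Omega_j$ we have $d_j\le\bar d_j:=1+\sum_{i\le j}2^{i-j}Z_i^*$. For $k>k_0$, put $\tilde x^i_{j,k}=x^i_{j,k}$ on $\Omega_j$ and $\tilde x^i_{j,k}=c_j$ otherwise. Let $\tilde\mu_j$ be the empirical distribution of these points, with $\tilde\mu_0=\mu_0$, and let $\tilde\nu_j=\Phi_j(\tilde\mu_{j-1})$.

\emph{Step 2: exact draws.} Work conditionally on $\mG_j$. On $\Omega_{j-1}$, where $\tilde\nu_j=\nu_j$, attach to each $x^i_{j,k}$ with $k>k_0$ a point $\bar x^i_{j,k}\sim\tilde\nu_j$ by an optimal coupling, using independent extra randomness. Off $\Omega_{j-1}$, draw the $\bar x^i_{j,k}$ independently from $\tilde\nu_j$. In both cases the $m$ families $(\bar x^i_{j,k})_{k>k_0}$ are independent given $\mG_j$, and each member has law $\tilde\nu_j$. Let $\bar\mu_j$ be their empirical distribution.

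By (\ref{mixture}), each $(|\bar x^i_{j,k}-c_j|-\bar d_{j-1})_+$ is stochastically smaller than the norm of an $N(0,P_j^{-1})$ vector. Let $\bar Z_j^*$ be the maximum of these variables, and put $\Delta_j=\bar d_j+\bar d_{j-1}+\bar Z_j^*$. Both $\tilde\mu_j$ and $\bar\mu_j$ are supported in the ball of radius $\Delta_j$ about $c_j$. By (\ref{gauss}), each of the maxima $Z_i^*$ and $\bar Z_j^*$ satisfies $E\exp(sZ^2/4)\le\bar me^{p/2}$. Jensen's inequality then gives
\begin{equation}\label{radius}
E\exp(a\Delta_j^2)\le e^{8a}(\bar me^{p/2})^{200a/s},\qquad0\le a\le s/200 .
\end{equation}
For any fixed $a$, the right side is at most $C\bar m^{\alpha/8}$ once $s_0$ is large.

Let $\varepsilon_j^2=\max_{i,k}E^y|\tilde x^i_{j,k}-\bar x^i_{j,k}|^2$. On $\Omega_{j-1}$ we have $D_j\le L_g\bar d_{j-1}$. By (\ref{stage}),
\[
\varepsilon_j^2\le C'\delta^2(1+r_j+\sigma_{j,2})^2E^ye^{C\Delta_j^2}+4E^y\big\{\Delta_j^2\,1_{\Omega_j^c\cup\Omega_{j-1}^c}\big\}.
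\]
H\"older's inequality, (\ref{rare}) and (\ref{radius}) give
\begin{equation}\label{coupling}
\|\varepsilon_j\|_8\le C'\bar m^{\alpha/2}\delta .
\end{equation}
Since $|x^i_{t,\mK}-\tilde x^i_{t,\mK}|\le d_t1_{\Omega_t^c}$, it also follows that
\begin{equation}\label{last}
\|W_2(\tilde\pi_t,E^y\tilde\nu_t)\|_2\le\|\varepsilon_t\|_2+\|d_t\|_4\Pr(\Omega_t^c)^{1/4}\le C'\bar m^\alpha\delta .
\end{equation}

\emph{Step 3: replacing the pool by the exact draws.} Move each $\tilde x^i_{j,k}$ along a segment to $\bar x^i_{j,k}$. By Lemma \ref{lemlip}(i), every normalized weight in $\Psi_j$ stays below $\bar m^{-1}e^{C(R_j+\Delta_j)\Delta_j}$. The derivative of $\Psi_j$ with respect to one point is its weight times $\nabla\varphi_j+(\varphi_j-\Psi_j)\nabla\log\ell_j$. Hence, by Lemma \ref{lemlip}(i) and (iii),
\[
|\Psi_j(\tilde\mu_j)-\Psi_j(\bar\mu_j)|\le L_je^{C(R_j+\Delta_j)\Delta_j}\,\frac1{\bar m}\sum_{i,k}|\tilde x^i_{j,k}-\bar x^i_{j,k}| .
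\]
Use $R_j\Delta_j\le aR_j^2+\Delta_j^2/a$ with a small constant $a$. By (\ref{Rmom}) and (\ref{radius}), the exponential has $L^4$ norm at most $C'\bar m^{\alpha/2}$. With (\ref{coupling}), we obtain
\begin{equation}\label{replace}
\Big\|\sup_{\varphi\in\mC_t}E^y|\Psi_j(\tilde\mu_j)-\Psi_j(\bar\mu_j)|\Big\|_2\le C'(C/s)^{t-j}\bar m^\alpha\delta .
\end{equation}

\emph{Step 4: comparing $\tilde\nu_j$ with a Gaussian.} Let $\mN_j=N(c_j,P_j^{-1})$ and $\chi_j=\|d\tilde\nu_j/d\mN_j\|_{L^2(\mN_j)}\ge1$. The first identity in (\ref{derivs}), with $\ell_j$ replaced by $1$, gives $|\nabla\log G_j(z)|\le C(r_j+|z-c_{j-1}|)$. Hence, for a constant $1\le\theta_1\le C$,
\[
|\log G_j(z)-\log G_j(c_{j-1})|\le r_j^2+(\theta_1-1)|z-c_{j-1}|^2 .
\]
Put $X_j=\tilde\mu_j(e^{\theta_1|x-c_j|^2})\ge1$, so that $X_0=1$. We use in turn convexity with (\ref{mixture}) and (\ref{Flip}), Jensen's inequality, and $1/\mu(G)\le\mu(1/G)$:
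\[
\chi_j^2\le\tilde\mu_{j-1}^{G_j}\big(e^{\theta|z-c_{j-1}|^2/s}\big)\le\big\{\tilde\mu_{j-1}^{G_j}\big(e^{|z-c_{j-1}|^2}\big)\big\}^{\theta/s}\le\big(e^{r_j^2}X_{j-1}\big)^{2\theta/s}.
\]
By (B.4) and the Cauchy--Schwarz inequality, $E\chi_j^{80}\le C(EX_{j-1})^{1/2}$ for large $s_0$. On the other hand, $\tilde\nu_j(e^{\theta_1|x-c_j|^2})\le C\chi_j$ by (\ref{gauss}). Comparing $\tilde\mu_j$ with $\bar\mu_j$, we find
\[
EX_j\le CE\chi_j+\|e^{C\Delta_j^2}\|_2\|\varepsilon_j\|_2\le C(EX_{j-1})^{1/2}+1 ,
\]
where the last step uses (\ref{radius}), (\ref{coupling}) and the smallness of $\bar m^\alpha\delta$. By induction, $EX_j\le C$ and $\|\chi_j\|_{80}\le C$ for all $j$.

\emph{Step 5: the bias of the exact draws.} Apply (\ref{ratio}) with $\mu=\bar\mu_j$ and $\nu=\tilde\nu_j$, conditionally on $\mG_j$. The first term has mean zero. Each of $\bar\mu_j(u)$ and $\bar\mu_j(\bar\ell)-1$ is an average of $m$ independent centered variables. By Jensen's inequality, the moments of these variables are no larger than those for a single draw. Also $1/\bar\mu_j(\bar\ell)\le\bar\mu_j(1/\bar\ell)$. H\"older's inequality gives
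\[
\big|E\{\Psi_j(\bar\mu_j)-\Psi_j(\tilde\nu_j)\,|\,\mG_j\}\big|\le\frac Cm\|u\|_{L^2(\tilde\nu_j)}\|\bar\ell-1\|_{L^4(\tilde\nu_j)}\|1/\bar\ell\|_{L^4(\tilde\nu_j)} .
\]
Take $\tilde\ell$ as in Lemma \ref{lemlip}(ii) with $\mN=\mN_j$, and put $M=C\chi_je^{CR_j^2/s}$. We have $\|\cdot\|_{L^8(\tilde\nu_j)}\le\chi_j\|\cdot\|_{L^{16}(\mN_j)}$. By Lemma \ref{lemlip} and (\ref{gauss}), the following therefore hold in $L^8(\tilde\nu_j)$:
\[
\|\tilde\ell^{\pm1}\|\le M,\qquad\|\log\tilde\ell\|\le MR_j/\sqrt s,\qquad\|\varphi_j-\mN_j(\varphi_j)\|\le ML_j/\sqrt s .
\]
Now $\bar\ell=\tilde\ell/\tilde\nu_j(\tilde\ell)$, $M^{-1}\le\tilde\nu_j(\tilde\ell)\le M$ and $|\tilde\ell-1|\le(1+\tilde\ell)|\log\tilde\ell|$. Thus
\[
\|\bar\ell^{\pm1}\|_{L^4(\tilde\nu_j)}\le M^2,\qquad\|\bar\ell-1\|_{L^4(\tilde\nu_j)}\le4M^3R_j/\sqrt s,\qquad\|u\|_{L^2(\tilde\nu_j)}\le2M^5L_j/\sqrt s .
\]
The conditional bias is at most $CM^{10}L_jR_j/(ms)$, uniformly in $\varphi\in\mC_t$. Step 4 and (\ref{Rmom}) give $\|M^{10}\|_4\le C$ and $\|R_j\|_8\le C\sqrt p$. Hence
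\begin{equation}\label{bias}
\Big\|\sup_{\varphi\in\mC_t}\big|E^y\{\Psi_j(\bar\mu_j)-\Psi_j(\tilde\nu_j)\}\big|\Big\|_2\le(C/s)^{t-j}\frac{\sqrt p}{ms}.
\end{equation}

To conclude, apply (\ref{telescope}) to the sequence $\tilde\mu_j$, and sum (\ref{replace}) and (\ref{bias}) over $j<t$. For large $s_0$, $\sum_{j<t}(C/s)^{t-j}\le2C/s$. Lemma \ref{lemdual}(i) and (\ref{last}) complete the proof.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm3}
In the setting of Section \ref{secex}, let $\hat x_t=a_t/(s-1)$. There are absolute constants $s_0$ and $c>0$ such that the following hold for all $s\ge s_0$, $m\ge1$ and $t\ge2$.
\begin{itemize}
\item[(a)] If $p\le s$ is even, $\psi(x')=x'$, and the data come from the model, then
\[
\liminf_{\mK\to\infty}\|W_2(\tilde\pi_t,\pi_t)\|_2\ge\frac{\sqrt p}{9ms^2}.
\]
\item[(b)] If $p=2$, $\psi(x')=\max\{-1,\min(x',1)\}$, and $\hat x_j=(0,2)$ for all $j$, then
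\[
\liminf_{\mK\to\infty}W_2(\tilde\pi_t,\pi_t)\ge\frac c{ms^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Both examples satisfy (B.1)--(B.4) with absolute constants; for (a), use Remark \ref{remdata}. The threshold of Theorem \ref{thm2} may depend on $\varpi$, so we take the limit in $\mK$ directly.

Put $\varrho=1-1/s\ge1/2$. For every $\mu$, the first half of the state has law $N(c'_{t-1},I/s)$ under $\Phi_{t-1}(\mu)$. Also $G_t(z)$ is proportional to $G(z')=\exp\{-\varrho|\psi(z')-\hat x_t''|^2/2\}$. Take $\varphi(x)=e\cdot x''$ for a unit vector $e$ that may depend on the data. Then $\mN_t^{g(z)}(\varphi)=e\cdot\{a_t''+\psi(z')\}/s$. Given the data, let $Z_1,\ldots,Z_m$ be independent $N(c'_{t-1},I/s)$ vectors, and put
\[
w_i=\frac{G(Z_i)}{\sum_{i'}G(Z_{i'})},\qquad\mathsf b=\frac{E^y\{G(Z_1)\,e\cdot\psi(Z_1)\}}{E^yG(Z_1)}-E^y\sum_iw_i\,e\cdot\psi(Z_i).
\]
We claim that $\pi_t(\varphi)-\tilde\pi_t(\varphi)\to\mathsf b/s$ as $\mK\to\infty$, for every data sequence. The first halves of the $m$ chains are independent, and they follow Algorithm \ref{alg} with a zero propagator. By (\ref{stage}) with $D=0$, their joint law at the end of stage $t-1$ converges in $W_2$ to that of $(Z_1,\ldots,Z_m)$. The quantity $\nu_t(\varphi)$ is a continuous function of these first halves, with linear growth. Hence $\pi_t(\varphi)-E^y\nu_t(\varphi)\to\mathsf b/s$. Given the data, $D_t$ is bounded in $L^2$, uniformly in $\mK$. By the first bound in (\ref{stage}), $E\{\varphi(x^i_{t,\mK})|\mF_{t-1}\}-\nu_t(\varphi)$ tends to zero in probability. By Lemma \ref{lemlin} it is at most $C'(1+r_t+D_t)$ in absolute value, so its mean also tends to zero. This proves the claim. Since $W_2(\tilde\pi_t,\pi_t)\ge|\pi_t(\varphi)-\tilde\pi_t(\varphi)|$, by Fatou's lemma it remains to bound $\mathsf b$ from below.

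(a) Translate so that $c'_{t-1}=0$, and write $\hat x''_t=re$ with $r\ge0$. The first term of $\mathsf b$ is $\varrho r/(s+\varrho)$. Let
\[
\bar z=E^y\sum_iw_i\,e\cdot Z_i,\qquad S=E^y\sum_iw_i^2(r-e\cdot Z_i).
\]
The derivative of $w_i$ with respect to $Z_i$ in the direction $e$ is $\varrho w_i(1-w_i)(r-e\cdot Z_i)$. Gaussian integration by parts gives $s\bar z=\varrho(r-\bar z-S)$, and so $\mathsf b=\varrho S/(s+\varrho)$.

Reflecting $Z_i$ in the hyperplane $\{e\cdot z=r\}$ leaves all the weights unchanged, and the density of $Z_i$ is at least as large on the side $e\cdot z<r$. Hence $E^y\{w_i^3(r-e\cdot Z_i)\}\ge0$. A second integration by parts gives
\[
sE^y\sum_iw_i^2\,e\cdot Z_i=2\varrho E^y\sum_iw_i^2(1-w_i)(r-e\cdot Z_i)\le2\varrho S .
\]
Since $\sum_iw_i^2\ge1/m$, we get $S\ge r/m-2\varrho S/s$. Thus $S\ge r/(2m)$ and $\mathsf b\ge r/(6ms)$. Under the model, $\hat x''_t-c'_{t-1}$ is the sum of $u''_t$ and an independent vector, so $Er^2\ge p/2$. This proves (a).

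(b) Take $e=1$ and regard $G$ as a function of $a=\psi(z')\in[-1,1]$. It takes values in $[e^{-9/2},1]$, and its derivative is at least $e^{-9/2}/2$. Let $\rho$ be the law of $\psi(Z_1)$, reweighted by $G$. The mean of the weighted empirical distribution of the $\psi(Z_i)$ has density
\[
\iota(a)=E\,\frac{m\,EG(\psi(Z_1))}{G(a)+\sum_{i\ge2}G(\psi(Z_i))}
\]
with respect to $\rho$, and $\iota'(a)\le-e^{-9}/(2m)$. Therefore
\[
\mathsf b=-\Cov_\rho(a,\iota(a))\ge\frac{e^{-9}}{2m}\Var_\rho(a)\ge\frac{e^{-27/2}}{2m}\Var\{\psi(Z_1)\}\ge\frac c{ms},
\]
because $Z_1\sim N(0,1/s)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agapiou et al.(2017)]{Agapiou2017} Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017), ``Importance sampling: intrinsic dimension and computational cost,'' \emph{Statistical Science}, 32, 405--431.

\bibitem[Bakry et al.(2014)]{BGL2014} Bakry, D., Gentil, I., and Ledoux, M. (2014), \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer.

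\bibitem[Berzuini et al.(1997)]{Berzuini1997} Berzuini, C., Best, N. G., Gilks, W. R., and Larizza, C. (1997), ``Dynamic conditional independence models and Markov chain Monte Carlo methods,'' \emph{Journal of the American Statistical Association}, 92, 1403--1412.

\bibitem[Chen et al.(2021)]{Chen2021} Chen, H.-B., Chewi, S., and Niles-Weed, J. (2021), ``Dimension-free log-Sobolev inequalities for mixture distributions,'' \emph{Journal of Functional Analysis}, 281, 109236; arXiv:2102.11476.

\bibitem[Del Moral(2004)]{DelMoral2004} Del Moral, P. (2004), \emph{Feynman--Kac Formulae}, Springer.

\bibitem[Del Moral and Gerber(2026)]{DelMoralG2026} Del Moral, P., and Gerber, M. (2026), ``A perturbation theory for Feynman--Kac models and their particle interpretations,'' arXiv:2610.21587.

\bibitem[Del Moral and Guionnet(2001)]{DelMoralG2001} Del Moral, P., and Guionnet, A. (2001), ``On the stability of interacting processes with applications to filtering and genetic algorithms,'' \emph{Annales de l'Institut Henri Poincar\'e (B)}, 37, 155--194.

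\bibitem[Ding et al.(2024)]{Ding2024} Ding, Z., Duan, C., Jiao, Y., Yang, J. Z., Yuan, C., and Zhang, P. (2024), ``Nonlinear assimilation via score-based sequential Langevin sampling,'' arXiv:2411.13443.

\bibitem[Douc et al.(2014)]{Douc2014} Douc, R., Moulines, E., and Olsson, J. (2014), ``Long-term stability of sequential Monte Carlo methods under verifiable conditions,'' \emph{Annals of Applied Probability}, 24, 1767--1802.

\bibitem[Evensen(1994)]{Evensen1994} Evensen, G. (1994), ``Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics,'' \emph{Journal of Geophysical Research}, 99, 10143--10162.

\bibitem[Finke et al.(2020)]{Finke2020} Finke, A., Doucet, A., and Johansen, A. M. (2020), ``Limit theorems for sequential MCMC methods,'' \emph{Advances in Applied Probability}, 52, 377--403.

\bibitem[Jorgensen et al.(2026)]{Jorgensen2026} Jorgensen, F. J. N., Baptista, R., Hoffmann, F., and Marzouk, Y. (2026), ``Quantitative Wasserstein propagation of chaos for transport ensemble filters,'' arXiv:2606.25346.

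\bibitem[Kelly and Stuart(2019)]{KellyS2019} Kelly, D., and Stuart, A. M. (2019), ``Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation,'' \emph{Chinese Annals of Mathematics, Series B}, 40, 811--842.

\bibitem[Law et al.(2016)]{Law2016} Law, K. J. H., Tembine, H., and Tempone, R. (2016), ``Deterministic mean-field ensemble Kalman filtering,'' \emph{SIAM Journal on Scientific Computing}, 38, A1251--A1279.

\bibitem[Ledoux(2017)]{Ledoux2017} Ledoux, M. (2017), ``On optimal matching of Gaussian samples,'' \emph{Zapiski Nauchnykh Seminarov POMI}, 457, 226--264.

\bibitem[Otto and Villani(2000)]{OttoV2000} Otto, F., and Villani, C. (2000), ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{Journal of Functional Analysis}, 173, 361--400.

\bibitem[Peyre(2018)]{Peyre2018} Peyre, R. (2018), ``Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 24, 1489--1501.

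\bibitem[Pisier(1986)]{Pisier1986} Pisier, G. (1986), ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, Springer, 167--241.

\bibitem[Pitt and Shephard(1999)]{PittS1999} Pitt, M. K., and Shephard, N. (1999), ``Filtering via simulation: auxiliary particle filters,'' \emph{Journal of the American Statistical Association}, 94, 590--599.

\bibitem[Raginsky et al.(2017)]{Raginsky2017} Raginsky, M., Rakhlin, A., and Telgarsky, M. (2017), ``Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis,'' in \emph{Conference on Learning Theory}; arXiv:1702.03849.

\bibitem[Vempala and Wibisono(2019)]{VempalaW2019} Vempala, S., and Wibisono, A. (2019), ``Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices,'' in \emph{Advances in Neural Information Processing Systems}, 32.

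\bibitem[Whiteley(2013)]{Whiteley2013} Whiteley, N. (2013), ``Stability properties of some particle filters,'' \emph{Annals of Applied Probability}, 23, 2500--2537.

\bibitem[Whiteley(2021)]{Whiteley2021} Whiteley, N. (2021), ``Dimension-free Wasserstein contraction of nonlinear filters,'' \emph{Stochastic Processes and their Applications}, 135, 31--50.

\bibitem[Zhang et al.(2021)]{ZSL2021} Zhang, P., Song, Q., and Liang, F. (2021), ``A Langevinized ensemble Kalman filter for large-scale static and dynamic learning,'' arXiv:2105.05363.

\bibitem[Zhang et al.(2024)]{ZSL2024} Zhang, P., Song, Q., and Liang, F. (2024), ``A Langevinized ensemble Kalman filter for large-scale dynamic learning,'' \emph{Statistica Sinica}, 34, 1071--1091.

\end{thebibliography}

\end{document}
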